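Claude

*Autonomous unpublished manuscript*

УДК 519.61

# TWO-SIDED BOUNDS FOR THE CONVERGENCE RADIUS OF THE GAUSS-NEWTON-POTRA METHOD UNDER CENTER CONDITIONS, EXACT FOR ZERO RESIDUAL

We analyze the Gauss-Newton-Potra method near a full-rank solution of a nonlinear least squares problem with a small residual. All smoothness conditions are centered at the solution and imposed only on the convergence ball, so the residual function may be nondifferentiable on a dense set. We obtain a radius that exceeds that of Shakhno, Yarmola and Shunkin, by a factor that can be arbitrarily large. For a range of constants that covers the Lipschitz case, this radius is the best possible under our conditions when the residual is zero, and within a factor 2 of the best otherwise. For zero-residual problems with one unknown, or with an orthogonally separable nonsmooth part, we also find the exact radius under the classical Lipschitz conditions. It does not depend on second-order divided differences.

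2010 *Mathematics Subject Classification:* 49M15, 65F20, 65H10.
*Keywords:* least squares problem; Gauss-Newton-Potra method; divided differences; center conditions; optimal radius of convergence.

**1. Introduction.** A local convergence theorem tells us how accurate the initial approximations must be. For Newton's method under a Lipschitz condition the best radius is classical [10], and the same value is optimal for the Gauss-Newton method on zero-residual problems [6]. Less is known about methods that replace a part of the Jacobian by divided differences, because their steps depend on several points.

Consider the problem

$$\min_{x\in\mathbb R^p}\tfrac12\|H(x)\|^2,\qquad H=F+G\colon\mathbb R^p\to\mathbb R^m,\quad m\ge p, \tag{1}$$

where $F$ is continuously differentiable and $G$ is continuous. Norms are Euclidean, and a solution means a local minimizer. For all $x,y$ we fix a divided difference, that is, a matrix $G(x,y)$ with $G(x,y)(x-y)=G(x)-G(y)$. A second-order divided difference satisfies $G(u,x,y)(x-y)=G(u,x)-G(u,y)$. The Gauss-Newton-Potra method, which builds on [7, 8], is

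$$\begin{aligned}x_{k+1}&=x_k-(A_k^TA_k)^{-1}A_k^TH(x_k),\quad k=0,1,\dots,\\ A_k&=F'(x_k)+G(x_k,x_{k-1})+G(x_{k-2},x_k)-G(x_{k-2},x_{k-1}).\end{aligned}\tag{2}$$

The closest earlier result is Theorem 1 of Shakhno, Yarmola and Shunkin [9]. Let $x^*$ be a solution and $A_*=F'(x^*)+G(x^*,x^*)$. They assume that

$$\|(A_*^TA_*)^{-1}\|\le B,\qquad \|H(x^*)\|\le\eta, \tag{3}$$

that $\|A_*\|\le\alpha$, and that on a domain containing the convergence ball

$$\|F'(x)-F'(x^*)\|\le L_0\|x-x^*\|, \tag{4}$$
$$\|F'(x)-F'(y)\|\le L\|x-y\|,\qquad L\ge L_0, \tag{5}$$
$$\|G(x,y)-G(u,v)\|\le M(\|x-u\|+\|y-v\|), \tag{6}$$
$$\|G(u,x,y)-G(v,x,y)\|\le N\|u-v\|. \tag{7}$$

For $B(L_0+2M)\eta<1$ their radius $r_{\rm old}$ is the positive root of

$$(\alpha+a)b+\eta a/r+2\alpha a+a^2=1/B, \tag{8}$$

where $a=(L_0+2M)r+2Nr^2$ and $b=(L/2+M)r+4Nr^2$. This radius tends to zero as $\alpha$ or $N$ grows. Moreover, (6) forces $G$ to be differentiable, with the Lipschitz derivative $G(x,x)$.

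Center-Lipschitz conditions were applied to Potra's method by Argyros [1]. Refined Lipschitz conditions later gave larger convergence domains for the Newton-Potra method [4] and for the Kurchatov and secant analogues of (2) [2, 3]. We know of no earlier upper bound on the radius that can be guaranteed for (2) with nonlinear $G$.

Theorem 1 below weakens (5)–(7), removes $\alpha$ and enlarges the radius. Theorem 2 shows that, under the weakened conditions and for the stated range of constants, the new radius is exact for $\eta=0$ and cannot be improved by more than a factor 2 for $\eta>0$. Theorem 3 gives the exact radius under the original conditions when $\eta=0$ and $G$ is orthogonally separable, in particular when $p=1$.

**2. Convergence Analysis.** Write $\Omega(x^*,r)=\{x:\|x-x^*\|<r\}$, $\sigma=B^{-1/2}$ and $A^+=(A^TA)^{-1}A^T$. We always assume $L_0+M>0$. We keep (4) and replace (5)–(7) by

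$$\|F(x^*)-F(x)-F'(x)(x^*-x)\|\le\ell\|x-x^*\|^2, \tag{9}$$
$$\|G(x,y)-G(x^*,y)\|\le M\|x-x^*\|,\qquad \|G(y,x)-G(y,x^*)\|\le M\|x-x^*\|, \tag{10}$$
$$\|\Delta(x,y)\|\le N\|x-x^*\|\,\|y-x^*\|, \tag{11}$$

where
$$\Delta(x,y)=G(x,y)-G(x,x^*)-G(x^*,y)+G(x^*,x^*).$$
We allow $N=\infty$. In that case (11) is omitted, and a minimum containing $N$ is read as its other entry. Put

$$\varepsilon(r)=r\big(L_0+2M+\min\{Nr,2M\}\big),\qquad \lambda(r)=r\big(\ell+M+2\min\{Nr,M\}\big).$$

Let $K=\lim_{r\to0+}\varepsilon(r)/r$. Thus $K=L_0+2M$ for finite $N$, and $K=L_0+4M$ for $N=\infty$.

**Theorem 1.** *Let $x^*$ be a solution of (1) satisfying (3), and let $BK\eta<1$. Let $r_*$ be the unique positive root of*

$$q(r)=\varepsilon(r)^2+(\sigma+\varepsilon(r))\lambda(r)+\eta\,\varepsilon(r)/r-\sigma^2=0. \tag{12}$$

*Suppose that (4) and (9)–(11) hold on $\Omega=\Omega(x^*,r)$, where $0<r\le r_*$. Then for all $x_0,x_{-1},x_{-2}\in\Omega$ the iterates (2) exist, remain in $\Omega$ and converge to $x^*$. The errors $e_k=\|x_k-x^*\|$ satisfy*

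$$e_{k+1}\le\frac{\lambda_ke_k}{\sigma-\varepsilon_k}+\frac{\eta\,\varepsilon_k}{\sigma^2-\varepsilon_k^2}, \tag{13}$$

*where*
$$\begin{aligned}\varepsilon_k&=(L_0+2M)e_k+e_{k-1}\min\{Ne_{k-2},2M\},\\ \lambda_k&=(\ell+M)e_k+e_{k-1}\min\{N(e_k+e_{k-2}),2M\}.\end{aligned}$$

*Proof.* The function $q$ is continuous, strictly increasing and unbounded, and $q(0+)=K\eta-\sigma^2<0$. So $r_*$ exists and is unique.

Take $x^*=0$ and put $R=H(0)$. By (10),
$$G(x)-G(0)-G(0,0)x=(G(x,0)-G(0,0))x=O(\|x\|^2).$$
Hence $H'(0)=A_*$, and minimality gives $A_*^TR=0$.

*Step 1.* We show that if $\|A-A_*\|\le\varepsilon<\sigma$, then $A$ has full column rank and

$$\|A^+\|\le\frac1{\sigma-\varepsilon},\qquad \|A^+R\|\le\frac{\eta\,\varepsilon}{\sigma^2-\varepsilon^2}. \tag{14}$$

Bounds of this kind go back to van der Sluis [11]; we include a proof.

The rank assertion and the first bound follow from $\|Au\|\ge(\sigma-\varepsilon)\|u\|$. Suppose that $v=A^+R\ne0$. Put $u=v/\|v\|$, $n=R/\|R\|$ and
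$$s=\langle Au,n\rangle=\langle(A-A_*)u,n\rangle.$$
The normal equations give $\|v\|\|Au\|^2=s\|R\|$, so $0<s\le\varepsilon$. The component of $(A-A_*)u$ orthogonal to $n$ has norm at most $t=\sqrt{\varepsilon^2-s^2}$. Since $A_*u\perp n$,
$$\|Au\|^2\ge s^2+(\sigma-t)^2=\sigma^2+\varepsilon^2-2\sigma t.$$
By the Cauchy-Schwarz inequality, $s(\sigma^2-\varepsilon^2)+2\sigma\varepsilon t\le\varepsilon(\sigma^2+\varepsilon^2)$. Therefore $s(\sigma^2-\varepsilon^2)\le\varepsilon\|Au\|^2$, which proves (14).

*Step 2.* For $x,y,z\in\Omega$ let $P=G(x,y)+G(z,x)-G(z,y)$. Expanding $\Delta$ gives the identities

$$\begin{aligned}P-G(0,0)&=[G(x,y)-G(0,y)]+[G(z,x)-G(z,0)]-\Delta(z,y),\\ P-G(x,0)&=[G(z,x)-G(z,0)]+[\Delta(x,y)-\Delta(z,y)].\end{aligned}$$

We also have
$$\begin{aligned}\Delta(z,y)&=[G(z,y)-G(z,0)]-[G(0,y)-G(0,0)],\\ \Delta(x,y)-\Delta(z,y)&=[G(x,y)-G(x,0)]-[G(z,y)-G(z,0)].\end{aligned}$$
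By (10), each of the last two matrices has norm at most $2M\|y\|$. By (11), their norms are also at most $N\|z\|\|y\|$ and $N(\|x\|+\|z\|)\|y\|$, respectively.

Take $(x,y,z)=(x_k,x_{k-1},x_{k-2})$ and put
$$d_k=A_kx_k-H(x_k)+R=[F'(x_k)x_k-F(x_k)+F(0)]+(P-G(x_k,0))x_k.$$
Using (4), (9) and (10), we obtain
$$\|A_k-A_*\|\le\varepsilon_k,\qquad \|d_k\|\le\lambda_ke_k.$$
If $\varepsilon_k<\sigma$, then $x_{k+1}$ exists and

$$x_{k+1}=A_k^+(d_k-R). \tag{15}$$

Now (14) gives (13).

*Step 3.* Choose $\rho\in(0,r)$ with $e_0,e_{-1},e_{-2}\le\rho$. Since $q(\rho)<0$, we have $\varepsilon(\rho)<\sigma$ and
$$\gamma=\frac{\lambda(\rho)}{\sigma-\varepsilon(\rho)}+\frac{\eta\,\varepsilon(\rho)/\rho}{\sigma^2-\varepsilon(\rho)^2}<1.$$
Suppose that $e_k,e_{k-1},e_{k-2}\le t\le\rho$. Then $\varepsilon_k\le\varepsilon(t)\le t\varepsilon(\rho)/\rho$ and $\lambda_k\le\lambda(\rho)$. Thus $x_{k+1}$ exists and $e_{k+1}\le\gamma t$. By induction, $e_k\le\gamma^{\lceil k/3\rceil}\rho$ for all $k\ge0$. □

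**Corollary 1.** *Conditions (4)–(7) imply (9)–(11) with the same $M$ and $N$ and with*

$$\ell=\int_0^1\min\{L_0(1+t),L(1-t)\}\,dt=\frac{2L_0L}{L_0+L}-\frac{L_0}2 \tag{16}$$

*($\ell=0$ if $L=0$). For this $\ell$ and $B(L_0+2M)\eta<1$ we have $r_*>r_{\rm old}$. Moreover, the radius in Theorem 1 always satisfies*

$$r_*\ge\frac{\sigma\,(1-B(L_0+4M)\eta)}{L_0+\ell+7M}. \tag{17}$$

*Proof.* Take $x^*=0$. By (4) and (5),
$$\|F'(x)-F'(tx)\|\le\min\{L_0(1+t),L(1-t)\}\|x\|,\qquad 0\le t\le1.$$
Integration gives (9). Condition (10) is a special case of (6). Condition (11) follows from (7) and $\Delta(x,y)=(G(x,y,0)-G(0,y,0))y$.

Since $\ell\le L/2$, in the notation of (8) we have $\varepsilon(r)\le a$ and $\lambda(r)\le b$. Also $\sigma\le\alpha$. Hence $q(r_{\rm old})\le-2\alpha a<0$.

Finally, (12) can be written as $(\sigma+\varepsilon)(\sigma-\varepsilon-\lambda)=\eta\varepsilon/r$. At $r=r_*$ this yields $\sigma(\sigma-\varepsilon-\lambda)\le(L_0+4M)\eta$. Since $\varepsilon+\lambda\le(L_0+\ell+7M)r$, we get (17). □

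The bound (17) contains neither $\alpha$ nor $N$. Thus, when $B(L_0+4M)\eta<1$, the ratio $r_*/r_{\rm old}$ tends to infinity with either of these constants.

**Corollary 2.** *Let $\eta=0$ in Theorem 1. Then $r_*$ is the root of*
$$r\big(L_0+\ell+3M+\min\{Nr,2M\}+2\min\{Nr,M\}\big)=\sigma.$$
*The R-order of convergence is at least $1.839\ldots$ if $N<\infty$, and at least $1.618\ldots$ if $N=\infty$.*

*Proof.* For $\eta=0$, equation (12) reduces to $\varepsilon+\lambda=\sigma$. Let $N<\infty$. By (13), $e_{k+1}\le Ce_k(e_k+e_{k-1}e_{k-2})$ for some $C\ge1$. Let $\omega=1.839\ldots$ solve $\omega^3=\omega^2+\omega+1$. Choose $j$ so that
$$e_{j+i}\le(2C)^{-1}2^{-\omega^i}\qquad(i=0,1,2).$$
Since $\omega<2$, induction extends this inequality to all $i\ge0$. For $N=\infty$, argue in the same way with $e_{k+1}\le Ce_k(e_k+e_{k-1})$ and $\omega^2=\omega+1$. □

We turn to optimality. Fix $B,\eta,L_0,\ell,M,N$. Call $r>0$ *admissible* if, for every problem (1) satisfying (3) and satisfying (4), (9)–(11) on $\Omega(x^*,r)$, method (2) is well defined and converges to $x^*$ from all initial points in this ball. As in [9], the conditions need not hold outside the ball.

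We consider $L_0/2\le\ell\le3L_0/2$. This range contains all the values (16), and (4) alone implies (9) with $\ell=3L_0/2$.

**Theorem 2.** *Let $L_0/2\le\ell\le3L_0/2$ and $0\le N\le\infty$.*

*(a) If $\eta=0$, then $r$ is admissible if and only if $r\le r_*$. For $r>r_*$ there is a counterexample with $p=m=1$.*

*(b) If $0<BK\eta<1$, then every $r\le r_*$ is admissible and no $r>2r_*$ is admissible. With the other constants fixed, the factor 2 can be replaced by any $C>1$ once $BK\eta$ is sufficiently close to 1.*

*(c) If $BK\eta\ge1$, then no radius is admissible.*

*Proof.* The positive assertions follow from Theorem 1. Dividing $H$ by $\sigma$, we may assume $\sigma=1$. In case (c) we decrease $\eta$ to $1/K$, so that $K\eta\le1$ in all cases.

Fix $r>0$ and write $\varepsilon=\varepsilon(r)$, $\lambda=\lambda(r)$ and $\kappa=\eta\varepsilon/r$. Note that $0<\varepsilon\le2\lambda$. Identify $\mathbb R^2$ with $\mathbb C$ and take $x^*=0$. For small $\tau>0$ choose the real initial points
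$$x_0=r-3\tau,\qquad x_{-1}=x_0+\tau,\qquad x_{-2}=x_{-1}+\tau^2.$$

*Step 1: the nonsmooth part.* Let $w\colon\mathbb C\to\mathbb C$ be continuous, and put $u(\zeta)=\zeta w(\zeta)$ and $g(\zeta)=\zeta^2w(\zeta)$. For $\zeta\ne\xi$ let $g(\zeta,\xi)$ be multiplication by $(g(\zeta)-g(\xi))/(\zeta-\xi)$, and put $g(\zeta,\zeta)=2u(\zeta)$. This is a symmetric divided difference with $g(\zeta,0)=u(\zeta)$. For $\zeta\ne\xi$,

$$g(\zeta,\xi)-g(0,\xi)=\zeta\,\frac{u(\zeta)-u(\xi)}{\zeta-\xi},\qquad \Delta(\zeta,\xi)=\zeta\xi\,\frac{w(\zeta)-w(\xi)}{\zeta-\xi}. \tag{18}$$

For $\zeta=\xi$ the left-hand sides equal $u(\zeta)$ and $0$. Thus (10) and (11) hold with the Lipschitz constants of $u$ and $w$, respectively.

Put
$$\mu=\min\{Nr,2M\},\qquad \nu=2\min\{Nr,M\}-\mu,\qquad c=M-\nu.$$
Then $0\le\nu\le\mu$, $\mu+\nu\le2M$ and $0\le c\le M$. Let $\psi\colon\mathbb R\to\mathbb R$ be the continuous function that vanishes on $(-\infty,x_0]$, has slope $\nu$ on $[x_0,x_{-1}]$ and slope $-\mu$ on $[x_{-1},x_{-2}]$, and is constant afterwards. Take
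$$u(\zeta)=c\zeta+\psi(\operatorname{Re}\zeta).$$

Almost everywhere the Jacobian of $u$ is $\operatorname{diag}(c+\psi',c)$, with entries in $[-M,M]$. So $u$ is $M$-Lipschitz. The function $w=u/\zeta$ equals $c$ for $\operatorname{Re}\zeta\le x_0$. Since $|\psi'|\le\mu$ and $|\psi|\le\mu\tau$, its Lipschitz constant is at most
$$\mu/x_0+\mu\tau/x_0^2\le N(1+O(\tau)).$$

By (18), as $\tau\to0$ both $g(x_0,x_{-1})$ and $g(x_{-2},x_0)$ tend to $(2c+\nu)r$, while $g(x_{-2},x_{-1})$ tends to $(2c-\mu)r$. Hence
$$g(x_0,x_{-1})+g(x_{-2},x_0)-g(x_{-2},x_{-1})\to(2M+\mu)rI,\qquad g(x_0)\to cr^2.$$

*Step 2: the smooth part.* Choose a smooth $\chi_0\colon\mathbb R\to[0,1]$ with $|\chi_0'|\le1$ that equals 1 on $(-\infty,-2]$ and 0 on $[0,\infty)$. Then $\chi(t)=\chi_0(\tau\ln(t/\tau))$ equals 1 near $t=0$, vanishes for $t\ge\tau$, and satisfies $|t\chi'(t)|\le\tau$. Put
$$f(\zeta)=(L_0-\ell)\zeta^2+(2\ell-L_0)\,x_0\,\chi(|\zeta-x_0|)(\zeta-x_0).$$
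Outside the disc $|\zeta-x_0|<\tau$, conditions (4) and (9) hold because $|L_0-\ell|\le L_0/2\le\ell$. Inside this disc,
$$\begin{aligned}f'(\zeta)&=r\,[2(L_0-\ell)(1-\chi)+L_0\chi]\,I+O(\tau),\\ f'(\zeta)\zeta-f(\zeta)&=r^2[(L_0-\ell)(1-\chi)+\ell\chi]+O(\tau).\end{aligned}$$
So $f$ satisfies (4) and (9) with the constants multiplied by $1+O(\tau)$. (If $L_0=0$, then $f=0$.) Also $f'(x_0)\to L_0rI$ and $f(x_0)\to(L_0-\ell)r^2$.

*Step 3: the problem.* Let $J(s,t)=(s,t,0)^T$ and $R=(0,0,\eta)^T$. Let $U$ be a $3\times2$ matrix with orthonormal columns, and let $0<\theta<1$. Define
$$F(\zeta)=R+J\zeta+\theta Uf(\zeta),\qquad G(\zeta)=\theta Ug(\zeta),\qquad G(\zeta,\xi)=\theta Ug(\zeta,\xi).$$
Then $A_*=J$, and (3), (4), (9)–(11) hold for all sufficiently small $\tau$. Near zero, $|f+g|\le K|\zeta|^2/2$. Therefore
$$\|H(\zeta)\|^2\ge\eta^2+(1-\theta K\eta-o(1))|\zeta|^2,$$
and zero is a strict local minimizer.

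By Steps 1 and 2, $A_0\to J+\theta\varepsilon U$ and $(f+g)(x_0)\to(\varepsilon-\lambda)r$. If $\theta\varepsilon<1$, then (15) gives

$$x_1\to v(\theta)=(J+\theta\varepsilon U)^+\big(\theta\lambda r\,U(1,0)^T-R\big). \tag{19}$$

It suffices to arrange that $\|v(\theta)\|>r$. Indeed, $x_1$ then lies outside the closed ball for small $\tau$. We can add to $F$ a smooth map supported near $x_1$ so that $A_1=0$. This changes nothing in the ball, and $x_2$ does not exist. When $\varepsilon<1$, it is enough by continuity to check that $\|v(1)\|>r$.

*Step 4: three choices of $U$.*

(i) Suppose that $\varepsilon+\lambda>1$. Take $U=-J$ and choose $\theta<1$ with $\theta\varepsilon<1<\theta(\varepsilon+\lambda)$. Then
$$\|v(\theta)\|=\frac{\theta\lambda r}{1-\theta\varepsilon}>r.$$
For $\eta=0$ this example can be restricted to the real axis, which $f$ and $g$ preserve. This proves (a). From now on assume $\varepsilon+\lambda\le1$.

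(ii) Let the columns of $U$ be $(-\cos\varphi,0,\sin\varphi)^T$ and $(0,1,0)^T$. The columns of $J+\varepsilon U$ are orthogonal, and the first coordinate of $v(1)$ is
$$-r\,\frac{\lambda(\cos\varphi-\varepsilon)+\kappa\sin\varphi}{1-2\varepsilon\cos\varphi+\varepsilon^2}.$$
It is less than $-r$ when $(\lambda+2\varepsilon)\cos\varphi+\kappa\sin\varphi>1+\varepsilon^2+\lambda\varepsilon$. Such an angle exists if

$$\kappa^2>(1+\varepsilon^2+\lambda\varepsilon)^2-(\lambda+2\varepsilon)^2=(1-\varepsilon^2)\big(1-(\varepsilon+\lambda)^2\big). \tag{20}$$

In case (c) we have $\kappa\ge1$, so (20) holds. This proves (c).

(iii) Let the columns of $U$ be $(0,1,0)^T$ and $(0,0,-1)^T$. The normal equations for (19) are
$$\begin{pmatrix}1+\varepsilon^2&\varepsilon\\ \varepsilon&1+\varepsilon^2\end{pmatrix}v(1)=r\begin{pmatrix}\varepsilon\lambda\\ \lambda+\kappa\end{pmatrix}.$$
The second coordinate of $v(1)$ is $r(\lambda+(1+\varepsilon^2)\kappa)/(1+\varepsilon^2+\varepsilon^4)$. It exceeds $r$ if

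$$\lambda>(1+\varepsilon^2)(1-\kappa)+\varepsilon^4. \tag{21}$$

*Step 5: proof of (b).* Let $r>Cr_*$ with $C>1$, and put $s=\varepsilon+\lambda\le1$. The functions $\varepsilon(t)/t$ and $\lambda(t)/t$ are nondecreasing. Hence $\varepsilon(r_*)\le\varepsilon/C$, $\lambda(r_*)\le\lambda/C$ and $\kappa\ge\eta\varepsilon(r_*)/r_*$. By (12),

$$\kappa\ge1-\frac{\varepsilon^2}{C^2}-\Big(1+\frac\varepsilon C\Big)\frac\lambda C=\Big(1+\frac\varepsilon C\Big)\Big(1-\frac sC\Big). \tag{22}$$

Since $\varepsilon\le2\lambda$, inequality (22) shows that (21) holds whenever

$$(1+\varepsilon^2)\Big(\frac1C+\frac{3\varepsilon}{C^2}\Big)+2\varepsilon^3<1. \tag{23}$$

Take $C=2$. For $\varepsilon\le1/4$, the left-hand side of (23) is at most $195/256$, so (iii) applies. For $\varepsilon\ge1/4$ we have
$$(1+\varepsilon/2)^2\ge\tfrac{81}{64}>\tfrac54\ge\tfrac43(1-\varepsilon^2),\qquad (1-s/2)^2=\tfrac34(1-s^2)+(s-\tfrac12)^2.$$
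Together with (22), these give (20), so (ii) applies. Thus no $r>2r_*$ is admissible.

Finally, fix $C\in(1,2)$. By (12), $\varepsilon(r_*)^2\le1-K\eta$, so $r_*\to0$ as $K\eta\to1$. For $K\eta$ close to 1, inequality (23) therefore holds for every $r\in(Cr_*,2r_*]$. □

We now return to the classical conditions. Call $G$ *orthogonally separable* if
$$G(x)=\sum_{j=1}^pG_j(x^{(j)}),$$
where $x^{(j)}$ are the coordinates of $x$ and the functions $G_j$ take values in mutually orthogonal subspaces. For such $G$ we use the divided difference whose $j$th column is the ordinary difference quotient $G_j[x^{(j)},y^{(j)}]$, or the derivative when the arguments coincide. This class contains every $G$ when $p=1$, and every $G$ each of whose components depends on one variable.

**Theorem 3.** *Let $x^*$ be a solution of (1) satisfying (3), and let $B(L_0+2M)\eta<1$. Let $r_0$ be the root of (12) with $N=0$ and with $\ell$ given by (16). Suppose that $G$ is orthogonally separable and that (4)–(6) hold on $\Omega=\Omega(x^*,r)$, where $0<r\le r_0$. Condition (7) is not assumed. Then for all initial points in $\Omega$ the iterates (2) exist, remain in $\Omega$ and converge to $x^*$.*

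*For $\eta=0$ the radius*
$$r_0=\frac{\sigma}{L_0+\ell+3M}$$
*cannot be increased for any $m\ge p\ge1$, even if (7) is added with any prescribed $N\ge0$.*

*Proof.* Take $x^*=0$. The main step is the following inequality. If $\phi\colon(-r,r)\to\mathbb R^m$ has a $2M$-Lipschitz derivative, then

$$\big\|\phi[x,y]+\phi[z,x]-\phi[z,y]-\phi[x,0]\big\|\le M\rho,\qquad \rho=\max\{|x|,|y|,|z|\}. \tag{24}$$

By continuity and reflection, we may assume that $0,x,y,z$ are distinct and $x>0$. The vector in (24) is symmetric in $y,z$ and equals
$$y\,\phi[0,x,y]+(x-y)\,\phi[x,y,z].$$
We use the Peano representation of divided differences (see [5]). For $t_1<t_2<t_3$ it states that $\phi[t_1,t_2,t_3]=\int T\phi''$, where $T$ is the piecewise linear hat function supported on $[t_1,t_3]$ with peak $T(t_2)=1/(t_3-t_1)$.

The vector in (24) is therefore $\int Q\phi''$, where $Q$ is continuous and piecewise linear with knots $0,x,y,z$. It vanishes outside the convex hull of the knots, and $\int Q=x/2$. Put $S=\int\max\{-Q,0\}$. The norm in (24) is at most $2M(x/2+2S)$, so it remains to prove that
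$$S\le(\rho-x)/4.$$
Up to interchanging $y$ and $z$, there are four cases.

1. *$0<y<x$.* Both hat functions have positive coefficients, so $S=0$.

2. *$x<y<z$.* Here $Q(x)=1$ and $Q(y)=-\beta$, where $\beta=(y-x)/(z-x)<1$. Hence
$$S=\frac\beta2\Big(z-y+\frac{(y-x)\beta}{1+\beta}\Big)=\frac{(z-x)\beta}{2(1+\beta)}\le\frac{\rho-x}4.$$

3. *$z=-s<0$ and $y>x$.* Here $Q(x)=(x+s)/(y+s)>0$ and $Q(0)=-(y-x)s/((y+s)(x+s))$. The negative part is a triangle whose base lies in $[-s,x]$. Thus
$$S\le\frac{(y-x)s}{2(y+s)}\le\frac{\rho-x}4,$$
because the middle expression increases in $y$ and in $s$.

4. *$y=-s$ and $z=-t$ with $0<s<t$.* Here
$$Q(y)=\frac{x+s}{x+t},\qquad Q(0)=\frac{x^2-st}{(x+s)(x+t)}.$$
If $st\le x^2$, then $S=0$. Otherwise
$$S=\frac{|Q(0)|}2\Big(x+\frac{s\,|Q(0)|}{Q(y)+|Q(0)|}\Big)=\frac{st-x^2}{2(s+t+2x)}\le\frac{\rho-x}4,$$
because $(st-x^2)/(s+t+2x)$ increases in $s$ and in $t$.

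This proves (24).

Applying (6) to points on the $j$th coordinate axis shows that $G_j'$ is $2M$-Lipschitz on $(-r,r)$. Suppose that $e_k,e_{k-1},e_{k-2}\le\rho<r$, and let $P=A_k-F'(x_k)$. The columns of $P-G(x_k,0)$ are mutually orthogonal, and by (24) each has norm at most $M\rho$. Hence $\|P-G(x_k,0)\|\le M\rho$. It follows that
$$\|A_k-A_*\|\le(L_0+2M)\rho,\qquad \|d_k\|\le(\ell+M)\rho^2.$$
These are the bounds $\varepsilon(\rho)$ and $\rho\lambda(\rho)$ for $N=0$. Convergence now follows from (14), (15) and Step 3 of the proof of Theorem 1.

For optimality, let $\eta=0$ and $r>r_0$. Choose $\theta\in(0,1)$ with
$$\theta(L_0+2M)r<\sigma<\theta(L_0+\ell+3M)r.$$
For $s\in(0,r)$ define $f$ by $f(0)=0$ and
$$f'(t)=\max\{-L_0t,\ L_0s-L(s-t)\}\qquad(0\le t\le s),$$
with $f'=0$ for $t<0$ and $f'=L_0s$ for $t>s$. Then $f$ satisfies (4) and (5), and $sf'(s)-f(s)=\ell s^2$ by (16).

Put $F(t)=\sigma t-\theta f(t)$ and $G(t)=-\theta Mt^2$. Conditions (6) and (7) hold, the latter with $N=0$. For $x_0=s$ and arbitrary $x_{-1},x_{-2}$,
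$$x_1=-\frac{\theta(\ell+M)s^2}{\sigma-\theta(L_0+2M)s}.$$
This is less than $-r$ when $s$ is close to $r$. As in Theorem 2, a modification of $F$ near $x_1$ makes $A_1=0$. For other dimensions, append the components $\sigma x^{(2)},\dots,\sigma x^{(p)}$ and $m-p$ zeros. □

For $L_0=L$ and $\eta=0$ we get $r_0=2\sigma/(3(L+2M))$. This is the optimal radius of the Gauss-Newton method for a Jacobian with Lipschitz constant $L+2M$ [6, 10]. Thus, in the setting of Theorem 3, replacing $G'$ by Potra's combination causes no loss in the guaranteed radius.

For arbitrary $G$ and $\eta=0$, the last example and (17) show that $r_*$ is within a factor $7/3$ of the best radius under the original conditions (4)–(7).

**3. Numerical examples.** Table 1 compares the roots of (8) and (12) for $B=M=1$ and $L_0=L=0$. The last column applies under the assumptions of Theorem 3.

| $\eta$ | $\alpha$ | $N$ | $r_{\rm old}$ | $r_*$ | $r_0$ |
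|---|---|---|---|---|---|
| 0 | 1 | 0 | 0.167 | 0.333 | 0.333 |
| 0 | 100 | 0 | 0.002 | 0.333 | 0.333 |
| 0 | 1 | 100 | 0.030 | 0.143 | 0.333 |
| 0.2 | 1 | 100 | 0.011 | 0.046 | 0.244 |
| 0.2 | 1 | $\infty$ | not applicable | 0.046 | 0.244 |

Table 1: Guaranteed radii, rounded to three decimals.

**Example 1** ([9, Example 3]). Let
$$F(x)=\begin{pmatrix}x^3-0.5x^2-1.75\\ 2x^2-2\end{pmatrix},\qquad G(x)=\begin{pmatrix}|x^2-2|\\ |x+1|\end{pmatrix},\qquad x^*=0.5.$$
On $[0.1,0.9]$ we have $L_0\approx5.12250$, $L\approx5.94643$, $M=1$, $N=\eta=0$ and $\sigma\approx3.09233$. Formula (16) gives $\ell\approx2.94255$. Hence $r_*=r_0\approx0.2795$, whereas $r_{\rm old}\approx0.1416$. By Theorem 3, no larger radius follows from these constants on the convergence ball alone.

**Example 2.** Let $t_1,t_2,\dots$ enumerate the rationals in $(-1,1)$, and put
$$F(x)=x,\qquad G(x)=x^2w(x),\qquad w(x)=\sum_{j\ge1}2^{-j}|x-t_j|,\qquad x^*=0.$$
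Let $G(x,x)$ be the right derivative. The function $G$ is nondifferentiable at every nonzero $t_j$, so (6) fails in every neighborhood of the solution.

On $(-1,1)$ the function $w$ is 1-Lipschitz and $xw(x)$ is 3-Lipschitz. By (18), and by passing to the limit on the diagonal, (10) and (11) hold with $M=3$ and $N=1$. Corollary 2 gives convergence with R-order at least $1.839\ldots$ in the ball of radius $(\sqrt{93}-9)/6\approx0.1073$.

**Example 3.** Separability cannot be omitted from Theorem 3. For $x=(s,t)$ and $y=(s',t')$ put
$$F(x)=16x,\qquad G(x)=\begin{pmatrix}st^2-5s^2\\0\end{pmatrix},\qquad G(x,y)=\begin{pmatrix}tt'-5(s+s')&st+s't'\\0&0\end{pmatrix}.$$
On the unit ball, the Jacobian of the first row of $G(x,y)$ with respect to either point is bounded entrywise in modulus by $\left(\begin{smallmatrix}5&1\\1&1\end{smallmatrix}\right)$. So (6) holds with $M=3+\sqrt5$, and $r_0=16/(3M)>1$.

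Take $x_0=(\rho,0)$ and $x_{-1}=x_{-2}=(0,\rho)$. Then
$$x_1=\Big(-\frac{5\rho^2+\rho^3}{16-10\rho-\rho^2},\ 0\Big).$$
For $\rho=0.99$ we get $\|x_1\|\approx1.147$, so the iteration leaves the unit ball.

**4. Conclusions.** Near a full-rank solution with a small residual, conditions centered at the solution suffice for the Gauss-Newton-Potra method, and they yield a larger ball than that of [9]. When these conditions are imposed on the ball and $L_0/2\le\ell\le3L_0/2$, the restriction $BK\eta<1$ is sharp. The radius is then exact for zero residual, asymptotically exact as $BK\eta\to1$, and within a factor 2 in between. Under the classical conditions, the exact zero-residual radius is found for orthogonally separable $G$. We have not determined the exact radius for intermediate residuals, or for nonseparable $G$ under (4)–(7).
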